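\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\Large Scheduling Fork-Join Computations on Trees of Caches\\ without Size Hints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the scheduling of fork-join computations on a multicore whose caches form a tree, with private caches at the leaves and shared caches above them. When the caches are all private or all shared, a small span $T_\infty$ and a small sequential cache complexity $Q(M)$ are known to suffice for an efficient execution. For trees, the known schedulers that provably exploit shared caches must be told the sizes of tasks.

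We present the {\it Median Splitting Scheduler (MSS)}, a deterministic online scheduler that needs no such hints. It knows the shape of the tree, and it is told when a cache is full and which accesses filled it. Suppose that each shared cache exceeds the combined size of its children by a factor of $cT_\infty$, for an absolute constant $c$. Then {\it every} fork-join computation incurs $O(Q(M_i/4))$ misses at {\it every} level $i$, where $M_i$ is the size of one level-$i$ cache. It also obtains linear speed-up, provided that a memory access is no slower than refilling a first-level cache. Both bounds have additive terms proportional to $T_\infty$, as in work stealing, and constants independent of the number of levels.

For a class of divide and conquer algorithms that includes in-place matrix multiplication, a tall cache and a condition on the fan-outs replace the factor $T_\infty$. In general this factor is necessary up to logarithmic terms, even offline, if migrating a thread costs a miss. In our model addresses do not depend on the schedule, and contention, false sharing and scheduler bookkeeping are not charged.
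\end{abstract}

\section{Introduction}

We consider multithreaded fork-join computations running on $p$ cores with a hierarchy of caches, with data moved in blocks of size $B$. Such a computation is usually described by its work $W$, its span $T_\infty$, and the number $Q(M)$ of misses that its sequential execution incurs with a cache of size $M$. On one core, a good bound on $Q$ gives good performance at all levels of a hierarchy \cite{FLPR99}. We ask whether these three measures give the same guarantee on a multicore, with no further help from the programmer.

\para{Private and Shared Caches.}
The answer is known at the two extremes. With private caches, randomized work stealing incurs $Q(M)+O(pT_\infty M/B)$ expected misses when steals and misses have comparable cost \cite{ABB02}. With one shared cache of size $M+O(pT_\infty B)$, the parallel depth-first scheduler incurs at most $Q(M)$ misses \cite{BG04}. These results extend to hierarchies in which all levels are private or all levels are shared \cite{BGS10}.

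The two schedulers pull in opposite directions. The first keeps the cores far apart in the sequential order, and the second keeps them close together. A machine with both kinds of cache needs both behaviors, at different scales.

\para{Trees of Caches and Size Hints.}
The known solutions give the scheduler the size of each task, that is, the amount of data it will access. The Controlled-PDF scheduler \cite{BC08} does this for two levels and a class of divide and conquer algorithms. {\it Space-bounded} schedulers \cite{CRSB13,BFGS11,DST16} handle general trees by anchoring each task at a cache in which it fits. The general analysis in \cite{BFGS11} also replaces $Q$ and $T_\infty$ by new cost measures. Schedulers that estimate sizes by profiling have been studied experimentally \cite{CG15}.

Cole and Ramachandran \cite{CR11} gave a scheduler for private caches, Priority Work Stealing (PWS), that uses no cache parameters. In Section 5.2 of their paper they turn to trees. They note that one can always divide a shared cache evenly among its users. For matrix multiplication this loses a factor of $\sqrt{p}$ at a cache shared by $p$ cores. They suggest that doing better requires a mechanism like that of \cite{CRSB13}, in which the program passes hints to a scheduler that knows the cache sizes.

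\para{Our Contributions.}
We show that for computations of small span the hints are unnecessary, and that feedback from the caches can take the place of the cache sizes. All results are in the idealized model of Section~\ref{sec:model}. Let $M_i$ be the size of a level-$i$ cache and $f_i$ its number of children.

\smallskip
1. We present the {\it Median Splitting Scheduler (MSS)}. If $M_i\ge cT_\infty f_iM_{i-1}$ at each shared level, then under MSS any fork-join computation incurs $O(Q(M_i/4)+A)$ misses at level $i$, for all $i$ simultaneously. Here $A$ is the usual work-stealing overhead for the outermost caches. The speed-up is linear up to the same overhead and a span term, under a mild condition on the latencies (Theorem~\ref{thm:main}). No balance or regularity is assumed of the computation. Moreover, $T_\infty$ can be replaced in the condition by a {\it local span}, which for FFT is $O(\log M_i\log\log M_i)$ regardless of the input size. To our knowledge this is the first such guarantee for unannotated programs on machines with both private and shared caches.

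\smallskip
2. We give a sharper analysis of the same scheduler for regular divide and conquer algorithms (Theorem~\ref{thm:reg}). For example, in-place multiplication of $N\times N$ matrices incurs $O(N^3/(B\sqrt{M_i}))$ misses at each level, which is optimal \cite{HK81}. This needs a cache slightly taller than $B^2$, the condition $M_i/M_{i-1}\ge (cf_i)^{1+\epsilon}$, and the analogous condition on the input size. Space-bounded schedulers need a condition of the same form for their time bounds \cite{BFGS11,DST16}.

\smallskip
3. We show that the factor $T_\infty$ in the first result is necessary, up to logarithmic terms. This holds on two levels, even for a scheduler that knows the whole computation in advance, when migrating a thread costs a miss (Theorem~\ref{thm:lower}).

\smallskip
The main idea is as follows. Each cache works on an interval of the sequential order. When the cache becomes full, its interval is cut at the median of the accesses that filled it. Both sides of this cut touch much data, so the cut can be charged to a stretch of the sequential execution that has many misses, and no stretch is charged twice. The charge is valid {\it whatever the order in which the interval was being executed}. The children of the cache are therefore free to share the interval as they like, and the construction can be repeated at every level.

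We build on several known ideas. Stealing in rounds of increasing depth comes from PWS \cite{CR11}. Viewing an execution as a set of intervals of the sequential order follows Frigo and Strumpen \cite{FS06}. Phase partitions and flushing a full cache are classical in paging \cite{ST85,KMRS88}. Narlikar \cite{Na99} combined work stealing with the sequential order, using an allocation quota, in order to bound space.

\section{Computation Model}\label{sec:model}

\subsection{Fork-Join Computations}

A {\it task} is a nonempty sequence of {\it stages}, executed one after another. A stage is either a single node or a {\it diamond}. A diamond consists of a fork node, a left and a right subtask that may run in parallel, and a join node. A computation is a single root task. Each node accesses at most one word. The dag and the addresses may depend on the input but not on the schedule, and the scheduler learns of a node only when it is ready.

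We number the nodes $1,\dots,W$ in sequential order, left subtasks first. Tasks and diamonds are then intervals, and any two of them are nested or disjoint. We write $u\prec v$ if there is a nonempty path from $u$ to $v$. Paths enter a diamond only through its fork and leave it only through its join. Incomparable nodes are {\it parallel}. Any two parallel nodes are {\it separated} by a diamond that has one of them in each subtask.

The {\it depth} of $v$ is the number of nodes on a longest path ending at $v$, and $T_\infty$ is the largest depth. A node is {\it enabled} once all its predecessors have been executed, and {\it ready} if it is enabled but not yet executed. A diamond is {\it open} if its fork has been executed and its join has not. An open diamond contains a ready node. The {\it branch node} of a diamond is the first node of its right subtask. Finally, $Q(M)$ is the number of misses of the sequential execution with an ideal cache of size $M$.

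\begin{definition}
A \emph{piece} is a single node or a run of consecutive stages of a task. Its \emph{span} is the number of distinct depths of its nodes. The \emph{local span} $\sigma(k)$ is the least $\delta$ such that the nodes can be partitioned into at most $k$ pieces, each of span at most $\delta$.
\end{definition}

Thus $\sigma(k)\le\sigma(1)=T_\infty$. Paths enter a piece only through its first node.

\subsection{Trees of Caches}

The caches form a tree with levels $1,\dots,h$. Its root, at level $h+1$, is the main memory, which we treat as a cache that never fills. Each level-1 cache is private to one core. For $i\ge2$, a level-$i$ cache has $f_i$ children. It serves $p_i=f_2\cdots f_i$ cores, with $p_1=1$ and $p_{h+1}=p$. For $i\le h$ it holds $m_i=M_i/B$ blocks, where $m_i$ is a multiple of 8.

The execution of a node is an atomic event. Its block is copied into every cache above the core that lacks it, and each of these caches incurs a miss. The {\it cost} of the node is 1, plus $b_i\ge1$ for each level $i$ at which it misses. A core that still has work executes its next node after a delay of at most this cost. A core that is given new work executes a first node within time $b_*$, where $b_*\ge 1+\sum_i b_i$ also covers dispatch. Within these limits the timing is chosen by an adversary. We do not otherwise charge for the scheduler's decisions, and we do not model contention.

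We do not count misses caused by invalidations, which are called {\it block misses} in \cite{CR11}. Section~\ref{sec:block} shows that MSS has none if parallel nodes never conflict on a block, and bounds their number when conflicts are limited.

\section{The Median Splitting Scheduler (MSS)}

In this section we describe MSS and establish the following theorem. The miss bound is proved in Section~\ref{sec:miss} and the time bound in Section~\ref{sec:idle}. Misses at a level are summed over all the caches of that level.

\begin{theorem}\label{thm:main}
Consider any fork-join computation. Let $Q_1\ge\dots\ge Q_h\ge1$ satisfy $Q_i\ge Q(M_i/4)$, let $\sigma_i=\sigma(\lceil Q_i/m_i\rceil)\le T_\infty$, and let $A=f_{h+1}T_\infty m_h$. Suppose that
\begin{equation}\label{eq:slack}
M_i\ge 304\,\sigma_i f_iM_{i-1}\qquad\text{for }2\le i\le h .
\end{equation}
Then MSS incurs $O(Q_i+A)$ misses at each level $i$, and its running time is
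\[
O\left(\frac1p\Big(W+\sum_{i=1}^h b_i(Q_i+A)+\frac{b_*}{m_1}(Q_1+A)\Big)+b_*T_\infty\right).
\]
The hidden constants are absolute.
\end{theorem}

For most algorithms of interest $Q(M/4)=O(Q(M))$, and $A=O(Q(M_h))$ on large inputs. If also $b_*=O(b_1m_1)$, the time is $O((W+\sum_i b_iQ(M_i))/p+b_*T_\infty)$.

\subsection{MSS Scheduling}

\para{Cuts, Segments and Episodes.}
A {\it cut} is a gap between two consecutive nodes. MSS maintains sets of cuts $X_1\supseteq\dots\supseteq X_h\supseteq X_{h+1}=\emptyset$, all initially empty. A cut {\it made at level $i$} is added to $X_1,\dots,X_i$ and is never removed. The cuts in $X_i$ divide $[1,W]$ into the {\it level-$i$ segments}.

A level-$i$ cache is either idle or {\it holds} one level-$i$ segment, which lies in the segment held by its parent. A period during which it holds a segment is an {\it episode}. A cache is emptied between episodes. The memory holds $[1,W]$ in a single episode. A core executes ready nodes from the segment of its level-1 cache, continuing with a successor of its previous node whenever it can.

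A level-$i$ episode is {\it interrupted} as soon as a new cut of $X_i$ falls inside its segment, or its parent's episode is interrupted. Otherwise it ends as soon as its segment has no ready node, and we call it {\it exhausted}.

\para{The Rules.}
When a node $u$ is executed, the following two rules are applied to each cache above its core. Let $i$ be the level of that cache.

\begin{description}
\item[Withhold.] If $u$ enables a node $v$ outside the segment of the cache, then the current episode {\it withholds} $v$ at level $i$. This lasts until the episode ends, or $v$ is executed, or $v$ is {\it released} by the Round rule below.
\item[Split.] If the cache now contains $m_i$ blocks, let $v_1<\dots<v_{m_i}$ be the nodes that loaded them. Make a cut at level $i$ just before $v_{m_i/2}$.
\end{description}

A split interrupts the episode. Hence no block is evicted during an episode, and a level-$i$ episode has at most $m_i$ misses. Withholding keeps a segment from being restarted for every join that it is waiting on. It does not prevent a cache that already holds $v$ from working on it.

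A level-$i$ segment is {\it available} if no cache holds it and it contains a ready node that is not withheld at level $i$. Now let $C$ be a cache of level $i\ge2$ that holds a segment $I$.
\begin{itemize}
\item $C$ is {\it hungry} if it has an idle child and $I$ contains no available level-$(i-1)$ segment.
\item A node is {\it stealable} for level $i$ if it is the branch node of an open diamond and no cut of $X_{i-1}$ lies just before it.
\item An {\it item} is a node that is ready or stealable. It is {\it active} if it is stealable or is withheld at level $i-1$.
\item The {\it front} of $C$ is the set of items in $I$ of smallest depth.
\end{itemize}
Initially, and after each execution of a node, the next two rules are applied in any order until neither applies. The resulting state is called {\it quiescent}.

\begin{description}
\item[Start.] If $C$ has an idle child and $I$ contains an available level-$(i-1)$ segment, the child starts an episode on it.
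\item[Round.] If $C$ is hungry and its front contains an active item, then $C$ performs a {\it round}. It makes a cut at level $i-1$, called a {\it steal}, just before each stealable node of the front. It also releases each node of the front that is withheld at level $i-1$.
\end{description}

Each round makes a new cut or a release, so a quiescent state is reached.

\para{Basic Properties.}
Every cut is made just before an enabled node. So the forks of all diamonds that span a cut have already been executed, as has the tail of any edge between the two nodes next to the cut. The only remaining edges across the cut go from the end of a left subtask to its join. Since the diamonds that span a cut are nested, we obtain the following.

\begin{observation}\label{ob:chain}
An edge that crosses a cut and has an unexecuted tail ends at the join of a diamond spanning that cut. These joins form a chain under $\prec$, so at most one of them is ready at a time. If $j\prec j'$ are two of them and $v\succeq j$, then either $v\succeq j'$, or $v$ lies in the diamond of $j'$ and $v\prec j'$.
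\end{observation}

In particular, an episode withholds at most one node at a time. An {\it entry join} of a segment $I$ is a join in $I$ whose fork lies to the left of $I$. Considering the first unexecuted node $x\preceq v$ in $I$ gives the next observation.

\begin{observation}\label{ob:entry}
For each unexecuted node $v$ of a segment $I$, there is a node $x\preceq v$ in $I$ that is either ready or an entry join that is not yet enabled.
\end{observation}

The last observation is immediate from the definitions.

\begin{observation}\label{ob:life}
For each level, a node can become an item, or become active, only at the moment it is enabled.
\end{observation}

\subsection{Cache Misses under MSS}\label{sec:miss}

We bound the misses by counting episodes. Let $E_i$ be the number of level-$i$ episodes, $N_i$ the number of splits made at level $i$, and $R_i$ the number of rounds performed by level-$i$ caches. In counts, $X_i$ denotes the final set of cuts. Nothing in this subsection depends on the timing.

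\begin{lemma}\label{lem:split}
$N_i\le 8\,Q(M_i/4)/m_i$.
\end{lemma}
\begin{proof}
Write $m=m_i$. Partition $[1,W]$ from left to right into maximal intervals that touch at most $m/2-1$ distinct blocks, and call these {\it windows}. Every window but the last touches exactly $m/2-1$ blocks. The sequential execution with $m/4$ blocks of cache therefore has at least $m/4-1\ge m/8$ misses in each such window.

Consider a split before $z=v_{m/2}$, and let $J$ be the window containing $z$. The nodes $v_1,\dots,v_m$ touch distinct blocks. So each of $[v_1,z]$ and $[z,v_m]$ touches at least $m/2$ blocks, and $J$ lies strictly between $v_1$ and $v_m$. In particular, $J$ is not the last window. Since $v_1$ and $v_m$ were in one segment, no cut of $X_i$ lay just before a node of $J$. After the split there is such a cut. Hence $J$ is charged for no other level-$i$ split.
\end{proof}

\para{The Size of a Round.}
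In the next two lemmas, $C$ is a hungry level-$i$ cache that holds $I$.

\begin{lemma}\label{lem:isolate}
Let $\Delta$ be the diamond of a stealable node in the front of $C$. If a level-$(i-1)$ segment in $I$ meets $\Delta$, then all its ready nodes lie in $\Delta$.
\end{lemma}
\begin{proof}
Suppose that the segment contains a node $x\in\Delta$ and a ready node $x'\notin\Delta$. As $\Delta$ is open, $x'$ neither precedes its fork nor follows its join, so $x$ and $x'$ are parallel. The diamond that separates them contains $\Delta$ in one of its subtasks, and so it is open. The gap before its branch node lies between $x$ and $x'$, and so is not a cut of $X_{i-1}$. This branch node is then an item of $I$ that is shallower than the front, a contradiction.
\end{proof}

\begin{lemma}\label{lem:round}
A round of $C$ makes at most $f_i$ releases and at most $3f_i$ steals.
\end{lemma}
\begin{proof}
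At most $f_i-1$ children of $C$ are busy, and each withholds at most one node. A node of $I$ withheld by any other level-$(i-1)$ episode is a ready entry join of $I$, and there is at most one of these. So at most $f_i$ nodes of $I$ are withheld at level $i-1$. As $C$ is hungry, at most $2f_i-1$ level-$(i-1)$ segments in $I$ contain ready nodes.

The diamonds of the stealable nodes in the front have forks of equal depth, so they are disjoint. At most two of them extend outside $I$. Each of the others contains a ready node of $I$, and by Lemma~\ref{lem:isolate} these nodes lie in different segments. Hence there are at most $2f_i+1$ steals.
\end{proof}

\para{The Number of Rounds.}
A level-$i$ {\it probe} consists of a hungry level-$i$ cache at some moment, together with a designated node of its front. The depth of the probe is the depth of that node. A set of probes is {\it nonrepeating} if no designated node belongs to the front of an earlier probe in the set. Suppose that in each round we designate an active node of the front. By Observation~\ref{ob:life}, the resulting probes are nonrepeating.

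\begin{lemma}\label{lem:probe}
Let $P$ be a nonrepeating set of level-$i$ probes.

(i) For each piece $\pi$ and depth $\ell$, at most one probe of depth $\ell$ has its designated node in $\pi$ and has a segment that contains $\pi$.

(ii) In each episode, at most two probes have the same depth.

(iii) $|P|\le\sigma(k)\,(k+4E_i)$ for every $k\ge1$.
\end{lemma}
\begin{proof}
Suppose that two probes at times $t<t'$ have depth $\ell$, and that the node $x'$ designated at time $t'$ lies in the segment of the first probe. Then $x'$ is not yet enabled at time $t$. For otherwise, by Observation~\ref{ob:life}, it would be an item at time $t$, and hence in the front.

(i) Suppose that there are two such probes. At time $t$ the piece contains an item, so its first node is enabled. Hence $x'$ has a ready ancestor in $\pi$ at time $t$. This is an item of depth less than $\ell$, a contradiction.

(ii) Suppose that an episode on $I$ has probes of depth $\ell$ at times $t_1<t_2<t_3$, with designated nodes $x_1,x_2,x_3$. For $r=2,3$, at time $t_{r-1}$ the node $x_r$ is not enabled, and it has no ready ancestor in $I$ since $\ell$ is the smallest depth of an item. By Observation~\ref{ob:entry}, $x_r\succeq j_r$ for an entry join $j_r$ that is not enabled at time $t_{r-1}$.

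At time $t_2$ the nodes $x_2$ and $j_2$ are enabled and $j_3$ is not. So $j_2\prec j_3$ and $x_2\not\succeq j_3$. By Observation~\ref{ob:chain}, $x_2\prec j_3\preceq x_3$. This is impossible, as $x_2$ and $x_3$ have the same depth.

(iii) Take a partition into at most $k$ pieces of span at most $\sigma(k)$. By (i), at most $k\sigma(k)$ probes have a segment that contains the piece of the designated node. At most two pieces meet a given segment without being contained in it. So by (ii) each episode has at most $4\sigma(k)$ other probes.
\end{proof}

\para{The Number of Episodes.}
Let $G_i=E_i+|X_i|$, so that $G_{h+1}=1$.

\begin{lemma}\label{lem:episodes}
For $1\le i\le h$, $~G_i\le 9N_i+36f_{i+1}R_{i+1}+7f_{i+1}G_{i+1}$.
\end{lemma}
\begin{proof}
Write $f=f_{i+1}$. Let $S$ and $S'$ be the numbers of steals and releases made at level $i$, and let $U$ be the number of interrupted level-$i$ episodes. Then
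\[
|X_i|\le |X_{i+1}|+N_i+S,\qquad U\le N_i+S+fE_{i+1},\qquad S+S'\le 4fR_{i+1},
\]
where the last bound is Lemma~\ref{lem:round}. At most $2|X_i|+1$ different level-$i$ segments ever exist.

We claim that at most two exhausted episodes on a given segment $I$ ever withhold a node. Consider such an episode that comes after the first exhausted episode on $I$. It executes a node $u$ that has a successor to the right of $I$. When $I$ was first exhausted, $u$ was unexecuted and $I$ had no ready node. So by Observation~\ref{ob:entry}, $u\succeq j$ for an entry join $j$ of $I$.

Let $j^*$ be the last entry join of $I$. If $u\not\succeq j^*$, then by Observation~\ref{ob:chain} the node $u$ lies in the diamond of $j^*$ and precedes $j^*$. All its successors would then be in $I$. Hence $u\succeq j^*$, and every entry join of $I$ has been executed. When this episode is exhausted, all of $I$ has been executed, by Observation~\ref{ob:entry}. It is therefore the last episode on $I$, and the claim follows.

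Each episode is the first on its segment, or follows an interrupted episode on the same segment, or follows an exhausted one. The first two kinds number at most $2|X_i|+1+U$.

Consider an episode of the third kind. Since the previous episode on its segment, some node $v$ of the segment was enabled from outside, was withheld, and then ceased to be withheld. Charge the episode to the release of $v$, or else to the episode that was withholding $v$ when it ended. No release or episode is charged twice. By the claim, the third kind numbers at most $S'+U+2(2|X_i|+1)$. Altogether
\[
G_i\le 7|X_i|+3+2U+S'\le 9(N_i+S+S')+7|X_{i+1}|+2fE_{i+1}+3,
\]
and the lemma follows since $E_{i+1}\ge1$.
\end{proof}

\begin{proof}[Proof of the miss bound in Theorem~\ref{thm:main}]
Let $k_i=\lceil Q_i/m_i\rceil$ for $i\le h$, and let $k_{h+1}=1$ and $\sigma_{h+1}=T_\infty$. Put $H_i=G_i+k_i$, so that $H_{h+1}=2$. By Lemma~\ref{lem:probe}, $R_i\le4\sigma_iH_i$. Lemmas~\ref{lem:split} and~\ref{lem:episodes} now give
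\[
H_i\le 73\,Q_i/m_i+152\,f_{i+1}\sigma_{i+1}H_{i+1}.
\]
Thus $m_hH_h\le73Q_h+304A$. For $i<h$, condition (\ref{eq:slack}) gives $m_iH_i\le73Q_i+\frac12m_{i+1}H_{i+1}$. Since $Q_{i+1}\le Q_i$, induction yields
\begin{equation}\label{eq:H}
m_iH_i\le146\,Q_i+304\,A .
\end{equation}
The number of misses at level $i$ is at most $m_iE_i\le m_iH_i$.
\end{proof}

\subsection{Idle Time}\label{sec:idle}

A hungry cache may wait even though there is deeper work that it could steal. We first show that each such wait is short.

\begin{lemma}\label{lem:wait}
Let $C$ be hungry in a quiescent state. Then each node of its front is executed within time $b_*$, unless the episode of $C$ ends first.
\end{lemma}
\begin{proof}
Let $C$ have level $i$, and let $x$ be in its front. No node of the front is active. So $x$ is ready and is not withheld at level $i-1$, and the segment of $C$ has no stealable node of depth at most that of $x$. As $C$ is hungry, the level-$(i-1)$ segment $I'$ containing $x$ is held by a child of $C$.

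No node of $I'$ is parallel to $x$. For the diamond separating the two nodes would be open, and its branch node would be a stealable node of $I'$ no deeper than $x$. So until $x$ is executed, it is the only ready node of $I'$, and every enabled node $y$ of $I'$ satisfies $y\preceq x$. It follows that no node of $I'$ is stealable for level $i$. The same then holds for the lower levels, which have more cuts. Thus no steal or split by $C$ or its descendants falls in $I'$ before $x$ is executed. No episode within $I'$ ends before then, unless the episode of $C$ ends.

In a quiescent state, every busy cache of level at least 2 has a busy child. Otherwise it would be hungry with all its ready nodes withheld, so all its items would be active and it would perform a round. Hence some core is working on a segment within $I'$. That segment has a ready node, which must be $x$, and the core executes it within time $b_*$.
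\end{proof}

\begin{lemma}\label{lem:time}
Let $P_i$ bound the size of every nonrepeating set of level-$i$ probes, and let $Q'_i$ be the number of misses at level $i$. The running time $T$ satisfies
\[
pT\le W+\sum_{i=1}^hb_iQ'_i+b_*E_1+b_*\sum_{i=2}^{h+1}p_i(P_i+E_i).
\]
\end{lemma}
\begin{proof}
A level-1 episode lasts at most $b_*$ plus the costs of its nodes. This gives the first three terms. When a core is not in an episode, its lowest busy ancestor is hungry. It therefore suffices to show that the level-$i$ caches are hungry for a total time of at most $b_*(P_i+E_i)$.

Cover the hungry time of each episode by {\it waits}. A wait begins at the first quiescent hungry moment that is not yet covered. It ends when all the nodes then in the front have been executed, in which case it is {\it complete}, or else when the episode ends. By Lemma~\ref{lem:wait} it lasts at most $b_*$. At most $E_i$ waits are incomplete.

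After a complete wait, the nodes of its front are executed and not stealable, so they are never items again. During the wait no other level-$i$ cache holds them. Hence the starts of the complete waits, with arbitrary designated nodes, are nonrepeating probes, and there are at most $P_i$ of them.
\end{proof}

\begin{proof}[Proof of the time bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:probe} we may take $P_i=4\sigma_iH_i$, and so $P_i+E_i\le5\sigma_iH_i$. The term for $i=h+1$ in Lemma~\ref{lem:time} is then at most $10\,b_*pT_\infty$. For $2\le i\le h$, condition (\ref{eq:slack}) gives $p_i\sigma_i\le304^{1-i}m_i/m_1$. By (\ref{eq:H}), these terms and $b_*E_1$ sum to $O(b_*(Q_1+A)/m_1)$.
\end{proof}

\subsection{Analysis of Divide and Conquer Algorithms under MSS}

\para{FFT.}
Consider the six-step FFT \cite{FLPR99,CR11} on $n\ge M_h$ inputs, with $M_1\ge B^2$, where each recursive call uses its own part of a scratch array. There are $O((n/M)\log_Mn)$ tasks on more than $M$ data items, each with $O(1)$ stages. Every other task has span $O(\log M\log\log M)$. Taking $Q_i=c\,(n/B)\log_{M_i}n$ for a large constant $c$ gives $\sigma_i=O(\log M_i\log\log M_i)$. So for FFT, (\ref{eq:slack}) follows from a condition on the machine alone.

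\para{Regular Computations.}
For in-place matrix multiplication the local span is about $\sqrt{M_i}$, and (\ref{eq:slack}) is too demanding. However, most steals there are of small tasks, and these cost far less than a full cache. We now take this into account. The {\it own nodes} of a task are those that lie in none of its subtasks. Let $\phi(s)=s/B+\sqrt s$.

\begin{definition}\label{def:reg}
Let $\omega\ge1$ and $0\le\gamma\le1/2$. A computation is \emph{$(\omega,\gamma)$-regular} of size $n$ if each task can be given a size, a power of two that is at least 1, such that the root has size $n$, each subtask is smaller than its parent, and the following hold for a constant $c\ge1$.
\begin{description}
\item[i.] Each task has at most $c$ stages.
\item[ii.] A task of size $s$ touches at most $c\,\phi(s)$ blocks.
\item[iii.] There are at most $c\,(n/s)^\omega$ tasks of size $s$.
\item[iv.] Within a task of size $s'$, the own nodes of the tasks of size $s\le s'$ have at most $c\,(s'/s)^\gamma$ distinct depths.
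\end{description}
\end{definition}

The sizes are used only in the analysis. The usual recursive scans and matrix transposition are $(1,0)$-regular. In-place multiplication of $N\times N$ matrices, with two successive groups of four parallel recursive calls, is $(3/2,1/2)$-regular with $n=N^2$.

\begin{theorem}\label{thm:reg}
Fix $\omega$, $\gamma$, $c$ and $0<\epsilon\le1/4$, and let $\alpha=\omega-\gamma-\epsilon$. There is a constant $c'$ such that the following holds for every $(\omega,\gamma)$-regular computation of size $n$. Write $M_{h+1}=n$, and suppose that $M_1^{1/2-\epsilon}\ge B$ and
\[
(M_i/M_{i-1})^\alpha\ge c'f_i\qquad\text{for }2\le i\le h+1 .
\]
Then MSS incurs $O(\bar Q_i)$ misses at each level $i$, where $\bar Q_i=(n/M_i)^\omega M_i/B$, and it runs in time
\[
O\left(\frac1p\Big(n^\omega\big(1+b_*/M_1^\alpha\big)+\sum_{i=1}^hb_i\bar Q_i\Big)\right).
\]
The constants do not depend on $h$.
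\end{theorem}

For the proof, let $\eta=\gamma+\epsilon$ and $Y_i=n^\omega M_i^{-\alpha}$. The hypothesis says that $c'f_iY_i\le Y_{i-1}$. For $c'\ge2$ this gives
\begin{equation}\label{eq:Y}
\sum_{i\ge j}(p_i/p_j)\,Y_i\le2Y_j .
\end{equation}
For a small constant $\delta$, tasks of size at most $\delta M_i$ fit in a cache of size $M_i/4$, and there are $O((n/M_i)^\omega)$ larger tasks. So $Q(M_i/4)=O(\bar Q_i)$. By Lemma~\ref{lem:split}, $N_i\le K_0Y_iM_i^{-\eta}$ for a constant $K_0\ge c$.

Call a task {\it $i$-broken} if its size is at least $M_i$, or if a cut of the final set $X_i$ lies between two of its nodes. The {\it $i$-atoms} are the own nodes of the $i$-broken tasks, together with those of their subtasks that are not $i$-broken. The $i$-atoms are pieces, they partition the computation, and each of them always lies in a single level-$i$ segment. Let $x_i(s)$ be the number of $i$-broken tasks of size $s$. Sums over sizes range over powers of two.

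\begin{lemma}\label{lem:broken}
If $c'$ is large enough, then $x_i(s)\le2K_0Y_is^{-\eta}$ for all $i$ and $s$.
\end{lemma}
\begin{proof}
For $s\ge M_i$ this follows from part (iii) of Definition~\ref{def:reg}. This settles $i=h+1$, as $X_{h+1}$ is empty. Assume the bound for level $i$, and let $\tau$ be an $(i-1)$-broken task of size $s<M_{i-1}$. At most $x_i(s)$ such tasks are $i$-broken. Since tasks of equal size are disjoint, at most $N_{i-1}\le K_0Y_{i-1}s^{-\eta}$ of them contain a split made at level $i-1$.

In the remaining case, all the cuts of $X_{i-1}$ inside $\tau$ are steals by level-$i$ caches. Let the first of these be made before the branch node $y$ of a diamond $\Delta$. Then $\Delta$ is a stage of $\tau$. For otherwise the stage of $\tau$ that contains $\Delta$ would be open, and its branch node would be stealable, in the same level-$i$ segment, and shallower than $y$.

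Now $\tau$ lies in an $i$-atom whose parent is $i$-broken and has some size $s'>s$. By part (iv) of the definition, there are at most $c(s'/s)^\gamma$ possible depths for $y$ in that atom. Designate one such node $y$ in each round that makes such a steal. By Lemma~\ref{lem:probe}(i), the number of these rounds is at most
\[
\sum_{s'>s}2c\,x_i(s')\cdot c\,(s'/s)^\gamma\le4c^2K_0Y_is^{-\eta}\sum_{s'>s}(s/s')^\epsilon=O(K_0Y_is^{-\eta}).
\]
Each round makes at most $3f_i$ steals. Hence $x_{i-1}(s)\le K_0s^{-\eta}(Y_{i-1}+O(f_iY_i))$, which is at most $2K_0Y_{i-1}s^{-\eta}$ for large $c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
{\it Cache misses.} Fix a level $j$ and let $\psi(s)=\phi(\min\{s,M_j\})$. Assign each miss to the $j$-atom of the node that causes it. The misses assigned to an atom during the episode that finishes it are on distinct blocks. Over all atoms, they number $O(\sum_sx_j(s)\psi(s))$.

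Any other miss occurs in an episode that leaves its atom started but unfinished. Such an atom contains a ready node, so the episode is interrupted. The interruption is due to a cut made at some level $i\ge j$ inside the segment of the enclosing level-$i$ episode. One such cut interrupts at most $p_i/p_j$ level-$j$ episodes.

If the cut is a split, we charge $m_j$ misses for each of these episodes. By (\ref{eq:Y}) the total is $O(m_jY_jM_j^{-\eta})=O(\bar Q_j)$.

Otherwise the cut is a steal in a diamond $\Delta$, which is a stage of an $i$-broken task of some size $s$. There are at most $c\,x_i(s)$ such steals. By Lemma~\ref{lem:isolate}, each unfinished atom of the interrupted episodes meets $\Delta$. It cannot contain $\Delta$, which is cut, and so it lies inside $\Delta$. Thus each of these episodes has $O(\psi(s))$ misses on unfinished atoms.

By Lemma~\ref{lem:broken} and (\ref{eq:Y}), the misses not charged to splits number
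\[
O\Big(\sum_{i\ge j}\frac{p_i}{p_j}\sum_sx_i(s)\psi(s)\Big)=O\Big(Y_jM_j^{-\eta}\sum_s(M_j/s)^\eta\psi(s)\Big).
\]
Since $0<\eta\le1/2+\epsilon<1$, the last sum is $O(M_j/B+M_j^{1/2+\epsilon})$. This is $O(m_j)$ by the tall cache assumption, so the total is $O(\bar Q_j)$.

{\it Running time.} By part (iv) of Definition~\ref{def:reg}, a task of size $s$ has span $O(s^\gamma\log2s)$. Applying Lemma~\ref{lem:probe}(i) to the $i$-atoms, every nonrepeating set of level-$i$ probes has size
\[
O\Big(\sum_sx_i(s)\,s^\gamma\log2s\Big)=O(Y_i).
\]
In particular $R_i=O(Y_i)$. Lemma~\ref{lem:episodes} gives $G_{i-1}\le O(Y_{i-1})+7f_iG_i$, and $G_{h+1}=1\le Y_{h+1}$. So $G_i=O(Y_i)$ for all $i$ when $c'\ge14$. By (\ref{eq:Y}), the last two terms in Lemma~\ref{lem:time} sum to $O(b_*Y_1)$. Finally, $W=O(n^\omega)$.
\end{proof}

\section{A Lower Bound for Offline Schedules}

We now show that the span factor in (\ref{eq:slack}) cannot be removed by giving the scheduler more information. Consider $p$ private caches below one shared cache, with $16\le m_1\le m_2$. The shared cache is inclusive, a write invalidates all other private copies of its block, and each node takes at least unit time. The schedule and the replacement decisions are arbitrary and may be computed offline.

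A {\it strand} is a maximal run of single-node stages. Moving a partly executed strand to another core counts as one private miss, since its state must be transferred. Under MSS this adds at most $E_1$ misses, which does not affect Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\lambda,s\ge1$ be integers and let $L=\log(\lambda spm_2)$. On the machine above there is a fork-join computation, with no conflicts between parallel nodes on any block, such that $T_\infty=O(\lambda sL^2)$, $W\ge pT_\infty$, $Q(M_2/4)\ge T_\infty m_2$, and the following holds. Every schedule that has at most $\lambda Q(M_i/4)$ misses at level $i$, for both $i=1$ and $i=2$, takes a time $T$ with
\[
\frac WT=O\Big(1+\frac{\lambda M_2}{sM_1}\Big)=O\Big(1+\frac{\lambda^2L^2M_2}{T_\infty M_1}\Big).
\]
\end{theorem}

Thus, for constant $\lambda$ and large $p$, linear speed-up requires $M_2=\Omega(pT_\infty M_1/L^2)$.

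\begin{proof}
Let $q=m_1/8$, $a=m_2/8$, $k=8\lambda+1$, $t=\lceil\log_2(4pkm_2)\rceil$ and $D=q^t$. The computation is a parallel loop over $K$ jobs. All parallel loops are balanced trees of forks. Each job has its own array $U$ of $a$ blocks and its own array $V$ of $q$ blocks.

A job reads $U$ in a parallel loop $k$ times. In each of the $k-1$ {\it gaps} between these scans it performs $s$ {\it steps} in sequence. A step first writes every block of $V$ in a parallel loop. It then runs $D$ strands in parallel, one for each $t$-tuple of blocks of $V$, and each strand reads its tuple.

The work is $W=O(\lambda KsDt)$ and the span is $O(\log K+\lambda sL^2)$. We can therefore choose $K\ge8pT_\infty$ with $\log K=O(L)$. Also $Ka\le Q(M_2/4)\le2Ka$ and $Q(M_1/4)\le2Kka$. The stated properties of the computation follow.

Call a gap {\it resident} if, at all times during it, at least $a/2$ blocks of its array $U$ are in the shared cache. Any other gap forces more than $a/2$ shared misses on $U$ by the end of the next scan. So at most $4\lambda K$ of the $8\lambda K$ gaps are not resident, and at least $4\lambda Ks$ steps lie in resident gaps. At most $m_2/(a/2)=16$ resident gaps are in progress at any time.

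The {\it traffic} of a step is the number of private misses that fetch the contents it writes into $V$, plus the number of moves of its strands. Let $g=ka/s$. At most $2\lambda Ks$ steps have traffic above $g$. So at least $2\lambda Ks$ steps lie in resident gaps and have traffic at most $g$.

In such a step there are at most $g+q$ pairs of a core and a block of $V$ that it reads. So at most $P=2g/q+2$ cores read more than half of $V$. Each of the other cores can run at most $(q/2)^t\le D/(4p)$ whole strands, and at most $g\le D/4$ strands are moved. Hence at least $D/2$ strands run on at most $P$ cores, and the step lasts $\Omega(Dt/P)$.

At most 16 of these steps overlap at any time, so $T=\Omega(\lambda KsDt/P)=\Omega(W/P)$. Finally, $P=O(1+\lambda m_2/(sm_1))$.
\end{proof}

\section{Discussion}

\subsection{Block Misses}\label{sec:block}

Suppose that writes invalidate other copies, as in \cite{CR11}, and that a cache counts as full once it has loaded $m_i$ distinct blocks. Say that a diamond {\it contests} a block if both its subtasks access the block and at least one of them writes it.

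Consider a block miss in a level-$i$ episode on $I$. A node $u\in I$ accesses a block, then a node $w\notin I$ writes it, and then a node $v\in I$ accesses it. If $w$ lies to the left of $I$, it is parallel to $u$. If it lies to the right, it is parallel to $v$. In both cases the block is contested by a diamond that spans a cut of $X_i$. So if no block is contested, there are no block misses.

More generally, suppose that each diamond contests $O(1)$ blocks and that each contested block is accessed $O(B)$ times. These conditions are analogous to $O(1)$-block sharing and limited access in \cite{CR11}. If diamonds are nested to depth at most $d$, there are $O(Bd\,|X_i|)$ block misses at level $i$. Under the hypotheses of Theorem~\ref{thm:main}, (\ref{eq:H}) shows that this is $O(Q_i+A)$ when $M_i\ge dB^2$. This bounds the number of block misses, but not the time that cores spend queueing for a block.

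\subsection{What the Scheduler Needs}

MSS takes nothing from the program except its forks and joins. From the machine it needs the shape of the tree, a signal that a cache is full, and the identities of the nodes that filled it. The signal reveals the cache size, so MSS is not resource-oblivious in the strict sense of \cite{CR11}. Finding the medians takes $O(1)$ comparisons in the sequential order per miss. We have not given a distributed implementation of the fronts, as \cite{CR11} does for the rounds of PWS.

\section{Conclusion}

Work, span and sequential cache complexity suffice to guarantee performance on a tree of caches, without size hints, when each shared cache exceeds its children's combined size by a constant times the local span. Up to logarithmic factors, no scheduler can give this guarantee for all computations with a smaller margin.

Our results do not subsume those for space-bounded schedulers. Their miss bounds need no such margin, and they also serve algorithms whose span exceeds their size, such as fork-join LCS, to which Theorem~\ref{thm:reg} does not apply. Matching them on those algorithms without hints remains open. So does extending Lemma~\ref{lem:split} to programs whose temporary storage is allocated according to the schedule.

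\end{document}
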